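\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf R}
\newcommand{\e}{\varepsilon}
\newcommand{\xw}{\chi_\omega}
\newcommand{\uad}{\mathcal U_{ad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\pfend}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{A Sharp Quantitative Bang-Bang Principle for the Heat Equation,
and Its Extension to Controls Acting on Null Sets of Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
G.~Wang proved that a time optimal internal control of the heat equation lies
on the boundary of the control set at almost every time. We attach to each
finite measure $\mu$ on a time interval an explicit index
$\kappa(\mu)\in[1,\infty]$. If the control region misses a ball, then null
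controllability with bounded controls acting through $\mu$ holds exactly when
$\kappa(\mu)<\infty$, and its cost lies between $ce^{c\kappa(\mu)}$ and
$e^{C\kappa(\mu)}$. This improves the bang-bang principle in two ways. First,
for initial states in the domain of the Laplacian, a control that keeps a fixed
distance from the boundary on a set of times $E$ loses a time of at least
$ce^{-C\kappa(E)}$. If the control region misses a ball, this is sharp for every
$E$, up to the constants and in the worst case over the data. Second, in the
formulation with a fixed deadline, the principle holds when $dt$ is replaced by
any measure, singular or not, with a concave modulus of continuity $h$ such that
$\int_0 h(r)\,dr/(r\log\frac1r)<\infty$. If the control region misses a ball,
this integral condition cannot be weakened.

\section{Introduction}

Throughout, $\Omega\subset\R^n$ is a bounded connected Lipschitz domain that is
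locally star-shaped in the sense of \cite{AEWZ}. Bounded $C^1$ domains and
bounded convex domains are examples. We fix a measurable set
$\omega\subset\Omega$ of positive measure and consider
\begin{equation}\label{heat}
\begin{cases}
y_t-\Delta y=\xw u&\text{in }\Omega\times(0,\infty),\\
y=0&\text{on }\partial\Omega\times(0,\infty),\\
y(0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
Its solution is written $y(t;u,y_0)$. The norm and the inner product of
$L^2(\Omega)$ are $\|\cdot\|$ and $\ip\cdot\cdot$, Lebesgue measure is
$|\cdot|$, and $G(t)$ is the Dirichlet heat semigroup. The eigenvalues of
$-\Delta$ are $0<\lambda_1<\lambda_2\le\cdots$, with orthonormal eigenfunctions
$e_i$.

The control set $U\subset L^2(\Omega)$ is nonempty, closed and bounded, and
$\uad$ is the set of measurable maps from $[0,\infty)$ into $U$. The target
$S\subset L^2(\Omega)$ is any nonempty set. The time optimal control problem is
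\[
{\bf(P)}\qquad T^*=\inf\{t\ge0:\ y(t;u,y_0)\in S\text{ for some }u\in\uad\}.
\]
For smooth $\Omega$ and open $\omega$, Wang \cite[Theorem 3.1]{W} showed that
every optimal control satisfies $u^*(t)\in\partial U$ for almost all
$t\in(0,T^*)$. He deduced this from null controllability with controls supported
in $\omega\times E$, where $|E|>0$ \cite[Theorem 2.1]{W}.

Thus a control that stays away from $\partial U$ on a set $E$ of positive
measure loses some time. We ask how much time it loses, and whether positive
Lebesgue measure is the right condition on $E$. One quantity answers both
questions.

\head{Definition 1.1.}
Let $\mu$ be a finite Borel measure on $[0,T]$, extended by zero to $\R$. A
{\it chain} for $\mu$ is an infinite sequence of intervals $I_k=[a_k,b_k]$ and
numbers $L_k\ge1$, $k=0,1,\dots$, such that $a_k\le b_k<a_{k+1}$ and
\begin{equation}\label{chain}
\mu(I_k)\ge e^{-L_k},\qquad L_{k+1}\le(a_{k+1}-b_k)\,L_k^2 .
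\end{equation}
The {\it index} $\kappa(\mu)$ is the infimum of $L_0$ over all chains, and is
$\infty$ if there is no chain. For measurable $E\subset(0,T)$ we write
$\kappa(E)$ for the index of $\chi_E\,dt$. The {\it effective length} of a
compact set $F\subset\R$ is
\begin{equation}\label{ell}
\ell(F)=4\sup\Big\{\prod_{k=1}^\infty(t_k-t_{k-1})^{2^{-k}}:\
t_0<t_1<t_2<\cdots,\ t_k\in F\Big\},
\end{equation}
with $\ell(F)=0$ if $F$ contains no infinite increasing sequence.
\medskip

So $\ell(F)>0$ means that $F$ contains an increasing sequence with
\begin{equation}\label{brj}
\sum_{k\ge1}2^{-k}\log\frac1{t_k-t_{k-1}}<\infty .
\end{equation}
This has the form of Brjuno's small divisor condition \cite{Br}. All our
statements of sharpness or necessity use the assumption
\[
{\bf(A)}\qquad \Omega\setminus\omega\ \text{ contains a ball.}
\]
Some such assumption is needed, since for $\omega=\Omega$ one impulse brings any
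state to rest. Our results are the following.

\medskip
{\it The time lost} (Theorems 3.1 and 3.2). Suppose that $y(T;u,y_0)\in S$ and
that $\operatorname{dist}(u(t),\partial U)\ge\e$ for $t\in E\subset(0,T)$. If
$y_0\in D(\Delta)$ and $R=\sup_{v\in U}\|v\|$, then
\[
T-T^*\ge\frac{\e}{R+\|\Delta y_0\|}\,e^{-C\kappa(E)},
\]
where $C$ depends only on $\Omega$ and $|\omega|$. There is a version for all
$y_0\in L^2(\Omega)$. It contains Wang's theorem, because
$\kappa(E)\le8/\min(|E|,1)$. Conversely, assume {\bf(A)}, and take $y_0=e_1$ and
$U=B(0,R)$. For every $E$ of positive measure there are a point target and a
control vanishing on $E$ with $T-T^*\le C'e^{-\theta\kappa(E)}$, where
$C',\theta>0$ do not depend on $E$. The measure of $E$ does not determine the
answer: for $N$ intervals of length $r$ at fixed distinct positions in $(0,1)$,
the index is of order $r^{-2^{1-N}}$ as $r\to0$.

\medskip
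{\it Controls acting on null sets of times} (Theorems 3.4 and 3.5). Fix a
deadline $T$ and a finite Borel measure $\mu$ on $(0,T]$, which says when the
actuator is available. We look for the latest starting time:
\[
{\bf(P_\mu)}\qquad \delta^*=\sup\Big\{\delta\in[0,T]:\
G(T-\delta)y_0+\int_{(\delta,T]}G(T-t)\xw u(t)\,d\mu(t)\in S\Big\},
\]
where $u$ ranges over Borel maps with values in $U$. A control is optimal if it
realizes $\delta=\delta^*$. When $d\mu=dt$ and $T>T^*$, a translation in time
turns this into {\bf(P)}, with $\delta^*=T-T^*$. We prove that
$u^*(t)\in\partial U$ for $\mu$-almost all $t>\delta^*$, provided that $\mu$
vanishes on the compact sets of effective length zero. Under {\bf(A)}, this
condition is necessary and sufficient for the principle to hold for all
restrictions of $\mu$. In particular, the principle holds if
$\mu(I)\le(\log\log\frac1{|I|})^{-\alpha}$ for short intervals $I$ and some
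$\alpha>1$. Under {\bf(A)} it can fail when $\alpha=1$.

\medskip
{\it Null controllability} (Theorem 2.1 and Corollary 2.6). Both results rest on
a two-sided estimate of the cost of null controls in terms of $\kappa(\mu)$.
Under {\bf(A)}, it also shows that impulses at times in a compact set $F$, with
summable norms, can bring every state to rest if and only if $F$ contains an
increasing sequence satisfying \eqref{brj}.

\medskip
Wang's theorem has been extended in several directions, and \cite{WWXZ} gives a
general account. Phung and Wang \cite{PW} obtained observability from time sets
of positive measure with lower order terms depending on space and time, and
\cite{PWZ} treats semilinear equations. Apraiz, Escauriaza, Wang and Zhang
\cite{AEWZ} allowed space-time sets of positive measure and obtained the
pointwise form of the principle. M.~Wang and C.~Zhang \cite{WZ} recently proved
observability from such sets with bounded space-time potentials. In all these
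works the set of times has positive measure. For null sets of times, the closest
result we know is that of Burq and Moyano \cite[Theorem 4]{BM}, who control the
equation at a sequence of times whose gaps are bounded below by a geometric
sequence. Condition \eqref{brj} permits gaps $\exp(-b^k)$ with $1<b<2$. On the
negative side, finitely many impulses do not in general give null
controllability \cite{QW}, and under {\bf(A)} the cost on one interval of length
$r$ grows like $e^{c/r}$ \cite{FZ,M1}. We know of no earlier characterization of
the admissible sets of times, nor of matching bounds on the cost for general
sets.

Several ideas below are borrowed. The passage from null controllability to a
gain of time is that of \cite{F,MS,W}. Our upper bound on the cost is a variant
of the Lebeau--Robbiano iteration \cite{LR} in the direct form of
\cite{M2,PW,AEWZ}. The lower bound starts, as in \cite{FZ,M1}, from a solution
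concentrated away from $\omega$. The main new step is to continue this solution
past each piece of the time set, using the spectral inequality on a ball
{\it outside} $\omega$, at exactly the rate that appears in \eqref{chain}.

Section 2 treats null controllability and estimates the index. Section 3
contains the bang-bang principles, their sharpness, and the consequences for
uniqueness.

\section{The null controllability and its cost}

Fix $T>0$. An {\it adjoint state} is a function $\varphi(t)=G(T-t)\varphi_T$ on
$[0,T]$, with $\varphi_T\in L^2(\Omega)$. Its norm is nondecreasing in $t$.
Every finite sum $\sum c_ie^{\lambda_it}e_i$ is an adjoint state. We write
$\|\mu\|$ for the total mass of a measure, and $D_t=\{x:(x,t)\in D\}$ for the
sections of a set $D$. We agree that $e^{-\infty}=0$.

The {\it cost} $N(\mu)\in[0,\infty]$ is the infimum of the numbers $N$ such that
each $y_0\in L^2(\Omega)$ admits a control $v$ with
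\[
G(T)y_0+\int_{[0,T]}G(T-t)\xw v(t)\,d\mu(t)=0,\qquad
\|v(t)\|\le N\|y_0\|\quad\mu\text{-a.e.}
\]

\head{Theorem 2.1.}{\it Let $\mu$ be a finite Borel measure on $[0,T]$.

{\rm(i)} Suppose that $\kappa(\mu)<\infty$ and that $\mu$ is carried by
$[\delta,T]$, where $\delta\ge0$. Let $D\subset\Omega\times[0,T]$ be a Borel set
with $|D_t|\ge m>0$ for $\mu$-almost all $t$. Then every adjoint state satisfies
\begin{equation}\label{obs}
\|\varphi(\delta)\|\le e^{C\kappa(\mu)}\int\|\varphi(t)\|_{L^1(D_t)}\,d\mu(t),
\qquad C=C(\Omega,m).
\end{equation}

{\rm(ii)} Assume {\bf(A)}. There are $C,\theta>0$, depending only on $\Omega$
and $\omega$, such that
\begin{equation}\label{low}
\inf\int\|\xw\varphi(t)\|\,d\mu(t)\le
C(1+\|\mu\|)\,e^{\lambda_1T}e^{-\theta\kappa(\mu)},
\end{equation}
where the infimum is over the adjoint states with $\ip{\varphi(0)}{e_1}=1$.

{\rm(iii)} Assume {\bf(A)}. With constants depending only on $\Omega$ and
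$\omega$,
\[
\frac{e^{-\lambda_1T}}{C(1+\|\mu\|)}\,e^{\theta\kappa(\mu)}\le N(\mu)\le
e^{C\kappa(\mu)} .
\]
In particular, $N(\mu)<\infty$ if and only if $\kappa(\mu)<\infty$. The upper
bound holds without {\bf(A)}.}
\medskip

The only deep result we use is the spectral inequality of \cite{LR,LZ}, in its
form for measurable sets \cite[Theorems 3 and 5]{AEWZ}. Let $P_\Lambda$ be the
orthogonal projection onto the span of the $e_i$ with $\lambda_i\le\Lambda$.

\head{Theorem 2.2 (\cite{AEWZ}).}{\it For each $m>0$ there is
$C_0=C_0(\Omega,m)>0$ such that
\[
\|P_\Lambda f\|\le e^{C_0\sqrt\Lambda}\,\|P_\Lambda f\|_{L^1(W)}
\]
for all $\Lambda\ge1$, all $f\in L^2(\Omega)$ and all measurable
$W\subset\Omega$ with $|W|\ge m$.}
\medskip

In \cite{AEWZ} the set lies in a ball $B_r(x)$ with $r\le1$ and
$B_{4r}(x)\subset\Omega$, and the constant depends on $\Omega$, $r$ and the
measure of the set. To get the form above, cover $\Omega$, up to a set of
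measure $m/2$, by $q$ such balls. Then $W$ has a subset of measure $m/(2q)$
inside one of them.

The next two lemmas are standard.

\head{Lemma 2.3.}{\it Let $\mu$ be a finite Borel measure carried by
$[\delta,T]$, and let $D\subset\omega\times[\delta,T]$ be a Borel set. Suppose
that $\|\varphi(\delta)\|\le N\int\|\varphi(t)\|_{L^1(D_t)}d\mu$ for all adjoint
states. Then for each $z\in L^2(\Omega)$ there is a Borel function $v(x,t)$ with
\[
|v|\le N\|z\|\chi_D,\qquad G(T-\delta)z+\int G(T-t)\xw v(t)\,d\mu(t)=0 .
\]}

\noindent{\bf Proof.}
The map $\varphi|_D\mapsto-\ip z{\varphi(\delta)}$ is a well defined linear
functional of norm at most $N\|z\|$ on a subspace of $L^1(D;dx\,d\mu)$. By the
Hahn--Banach theorem it is represented by a function $v$ with
$|v|\le N\|z\|\chi_D$. Hence
$\ip z{\varphi(\delta)}+\int\ip{v(t)}{\varphi(t)}d\mu=0$ for every $\varphi_T$,
which is the assertion.\pfend

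Under {\bf(A)} we fix a closed ball $B\subset\Omega$ with
$d=\operatorname{dist}(B,\omega)>0$, and we regard $L^2(B)$ as a subspace of
$L^2(\Omega)$.

\head{Lemma 2.4.}{\it Assume {\bf(A)}.

{\rm(a)} There is $C_1=C_1(\Omega,B)>0$ such that, if $\Lambda\ge1$ and
$f=P_\Lambda f$, then $f=P_\Lambda F$ for some $F\in L^2(B)$ with
$\|F\|\le e^{C_1\sqrt\Lambda}\|f\|$.

{\rm(b)} For $F\in L^2(B)$ and $s>0$, we have
$\|\xw G(s)F\|\le e^{-d^2/(4s)}\|F\|$.}

\head{Proof.}
(a) By Theorem 2.2, $\|g\|\le e^{C_1\sqrt\Lambda}\|\chi_Bg\|$ whenever
$g=P_\Lambda g$. So the functional $\chi_Bg\mapsto\ip fg$ has norm at most
$e^{C_1\sqrt\Lambda}\|f\|$ on a subspace of $L^2(B)$. Take its Riesz
representative.

(b) This is the Davies--Gaffney estimate \cite{D}. With
$\rho(x)=\operatorname{dist}(x,B)$ and $\alpha>0$, the energy identity gives
$\frac{d}{ds}\|e^{\alpha\rho}G(s)F\|^2\le2\alpha^2\|e^{\alpha\rho}G(s)F\|^2$.
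Thus $\|\xw G(s)F\|\le e^{\alpha^2s-\alpha d}\|F\|$. Choose
$\alpha=d/(2s)$.\pfend

Here is the plan for part (ii) of Theorem 2.1. A solution $G(\tau-t)F$ with
$F\in L^2(B)$ is very small on $\omega$ shortly before the time $\tau$, but it
need not exist after $\tau$. Its low frequencies do exist after $\tau$. We
follow them for as long as $\mu$ has too little mass to detect their growth.
When enough mass is met, Lemma 2.4(a) lets us add high frequencies so that the
solution is again supported in $B$, at a new and later time. The added
frequencies are negligible at the times already treated. The successive pieces
of mass satisfy \eqref{chain}. If we start with $L_0<\kappa(\mu)$, the procedure
must therefore stop, and its last solution is the one we want.

\head{Proof of Theorem 2.1.}
{\it Part} (i). Let $t<t'\le T$ with $|D_t|\ge m$, and let $\Lambda\ge1$. We have
$\|(I-P_\Lambda)\varphi(t)\|\le e^{-\Lambda(t'-t)}\|\varphi(t')\|$. Applying
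Theorem 2.2 to $P_\Lambda\varphi(t)$, we obtain, as in \cite[(2.6)]{AEWZ},
\begin{equation}\label{step}
\|\varphi(t)\|\le e^{C_2\sqrt\Lambda}
\Big(\|\varphi(t)\|_{L^1(D_t)}+e^{-\Lambda(t'-t)}\|\varphi(t')\|\Big),
\qquad C_2=C_2(\Omega,m).
\end{equation}
Take a chain for $\mu$, and suppose that the integral in \eqref{obs} is at most
$1$. Since $\mu(I_k)\ge e^{-L_k}$, there is $t_k\in I_k\cap[\delta,T]$ with
$|D_{t_k}|\ge m$ and $\|\varphi(t_k)\|_{L^1(D_{t_k})}\le e^{L_k}$.

Let $q$ be the least number in $[1,\infty)$ such that
$\|\varphi(t_k)\|\le e^{qL_k}$ for all $k$. It exists because $\varphi$ is
bounded and $L_k\ge1$. Use \eqref{step} with $t=t_k$, $t'=t_{k+1}$ and
$\Lambda=qL_k^2$. By \eqref{chain}, $\Lambda(t_{k+1}-t_k)\ge qL_{k+1}$, so
\[
\|\varphi(t_k)\|\le e^{C_2\sqrt q\,L_k}(e^{L_k}+1)\le e^{(C_2\sqrt q+2)L_k}
\quad\text{for all }k.
\]
Hence $q\le C_2\sqrt q+2$, and so $q\le(C_2+2)^2$. It follows that
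$\|\varphi(\delta)\|\le\|\varphi(t_0)\|\le e^{(C_2+2)^2L_0}$. Homogeneity and
the infimum over chains give \eqref{obs}.

\medskip
{\it Part} (ii). Put $\beta=\min(1,d^2/16)$, and choose $K\ge1$ and then $A$ and
$\theta$ by
\begin{equation}\label{const}
K^2\ge\max(\lambda_1,\ C_1K+2\beta+1),\qquad A=\max(4,\,3K^2/\beta),\qquad
\theta=\beta/A .
\end{equation}
Note that $A\ge3K$ and $\theta\le1$. It suffices to prove \eqref{low} with
$\kappa(\mu)$ replaced by an arbitrary number $L\in[0,\kappa(\mu))$. If $L<A$ or
$\|\mu\|<e^{-L}$, the state $e^{\lambda_1t}e_1$ does this. So assume $L\ge A$
and $\|\mu\|\ge e^{-L}$.

We construct recursively intervals $I_k=[a_k,b_k]$, numbers $L_k\ge A$, times
$\tau_k$ and functions $F_k\in L^2(B)$. With $\sigma_k=A/L_k\le1$, they will
satisfy
\begin{equation}\label{ind}
\mu(I_k)\ge e^{-L_k},\qquad \tau_k\ge b_k+2\sigma_k,\qquad
\|F_k\|\le e^{\beta/\sigma_k}=e^{\theta L_k}.
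\end{equation}
We set
\[
\varphi_k(t)=G(\tau_k-t)F_k\quad(t\le\tau_k),\qquad
Q_k=\int_{(-\infty,\tau_k]}\|\xw\varphi_k(t)\|\,d\mu(t).
\]
Since $d^2/8\ge2\beta$, Lemma 2.4(b) and \eqref{ind} imply
\begin{equation}\label{window}
\|\xw\varphi_k(t)\|\le e^{-\theta L_k}\quad\text{for }
\tau_k-2\sigma_k\le t\le\tau_k .
\end{equation}

{\it Step 1: the start.} Let $L_0=L$ and $a_0=0$. Let $b_0$ be the least number
with $\mu([0,b_0])\ge e^{-L}$. Then $b_0\le T$ and $\mu([0,b_0))\le e^{-L}$. Put
$\tau_0=b_0+2\sigma_0$ and $F_0=\chi_Be_1/\|\chi_Be_1\|$. Then \eqref{ind}
holds, and \eqref{window} gives
\begin{equation}\label{Q0}
Q_0\le e^{-L}+\|\mu\|e^{-\theta L}.
\end{equation}

{\it Step 2: following the low frequencies.} Suppose that stage $k$ has been
constructed. Write $\sigma=\sigma_k$ and $\Lambda=K^2/\sigma^2$, so that
$\Lambda\ge\max(1,\lambda_1)$. Define
\[
\psi_k(t)=\sum_{\lambda_i\le\Lambda}e^{\lambda_i(t-\tau_k)}\ip{F_k}{e_i}e_i,
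\qquad t\in\R .
\]
For $t\le\tau_k$ this is $P_\Lambda\varphi_k(t)$. Cover $[\tau_k-\sigma,\infty)$
by the blocks
\[
J_j=[b_k+s_j,\ b_k+2s_j],\qquad s_j=2^j(\tau_k-\sigma-b_k)\ge2^j\sigma,
\qquad j=0,1,\dots
\]
Since $\beta+C_1K\le K^2$ and $s_j\ge\sigma$, we have
\begin{equation}\label{growth}
e^{C_1\sqrt\Lambda+2\Lambda s_j}\|F_k\|\le\exp(3K^2s_j/\sigma^2).
\end{equation}
Suppose that a function $w$ satisfies, at some time $t$,
\begin{equation}\label{near}
\|w(t)-\psi_k(t)\|\le e^{C_1\sqrt\Lambda+\Lambda(t-\tau_k)}\|F_k\| .
\end{equation}
We claim that then
\begin{align}
\|w(t)-\varphi_k(t)\|&\le e^{-\theta L_k}&&\text{if }t\le\tau_k-\sigma,
\label{past}\\
\|w(t)\|&\le2\exp(s_jL_k^2/3)&&\text{if }t\in J_j.\label{block}
\end{align}
In the first case $\|\varphi_k(t)-\psi_k(t)\|\le e^{-\Lambda\sigma}\|F_k\|$. By
\eqref{const} and $\sigma\le1$, the left side of \eqref{past} is at most
\[
2e^{(C_1K-K^2+\beta)/\sigma}\le2e^{-(\beta+1)/\sigma}\le e^{-\beta/\sigma}.
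\]
In the second case $t-\tau_k\le2s_j$, so
$\|\psi_k(t)\|\le e^{2\Lambda s_j}\|F_k\|$. Then \eqref{near} and
\eqref{growth} give \eqref{block}, because
$3K^2/\sigma^2=3K^2L_k^2/A^2\le L_k^2/3$.

Call $J_j$ {\it heavy} if $\mu(J_j)\ge\exp(-s_jL_k^2)$. Since
$s_jL_k^2\ge2^jAL_k$,
\begin{equation}\label{sum}
\sum_{j\ge0}2\exp(s_jL_k^2/3)\exp(-s_jL_k^2)\le2\sum_{j\ge0}e^{-2^jL_k}
\le4e^{-L_k}.
\end{equation}
If no block is heavy, the construction stops. In that case \eqref{past},
\eqref{block} and \eqref{sum}, with $w=\psi_k$, give
\begin{equation}\label{stop}
\int\|\xw\psi_k(t)\|\,d\mu(t)\le Q_k+(\|\mu\|+4)e^{-\theta L_k}.
\end{equation}

{\it Step 3: passing the first heavy block.} Otherwise let $J_j$ be the first
heavy block, and put
\begin{equation}\label{next}
a_{k+1}=b_k+s_j,\qquad L_{k+1}=s_jL_k^2=(a_{k+1}-b_k)L_k^2\ \ge AL_k .
\end{equation}
Let $b_{k+1}$ be the least point of $J_j$ with
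$\mu([a_{k+1},b_{k+1}])\ge e^{-L_{k+1}}$. Then
\begin{equation}\label{light}
\mu([a_{k+1},b_{k+1}))\le\exp(-s_jL_k^2).
\end{equation}
Set $\tau_{k+1}=\max(\tau_k,\ b_{k+1}+2\sigma_{k+1})$. We choose $F_{k+1}$ so
that \eqref{ind} holds at stage $k+1$ and
\begin{equation}\label{Q}
Q_{k+1}\le Q_k+(\|\mu\|+4)e^{-\theta L_k}.
\end{equation}
If $\tau_{k+1}=\tau_k$, take $F_{k+1}=F_k$. Both requirements are then clear.

Suppose that $\tau_{k+1}=b_{k+1}+2\sigma_{k+1}>\tau_k$. Lemma 2.4(a) gives
$F_{k+1}\in L^2(B)$ with
\begin{equation}\label{lift}
P_\Lambda F_{k+1}=\psi_k(\tau_{k+1}),\qquad
\|F_{k+1}\|\le e^{C_1\sqrt\Lambda+\Lambda(\tau_{k+1}-\tau_k)}\|F_k\| .
\end{equation}
We have $\tau_{k+1}-\tau_k\le2s_j+2\sigma_{k+1}-2\sigma\le2s_j$ and
$1/\sigma_{k+1}=As_j/\sigma^2$. Since $3K^2\le\beta A$, estimate \eqref{growth}
yields $\|F_{k+1}\|\le e^{\beta/\sigma_{k+1}}$. So \eqref{ind} holds.

For $t\le\tau_{k+1}$ we have $P_\Lambda\varphi_{k+1}(t)=\psi_k(t)$, and
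\[
\|(I-P_\Lambda)\varphi_{k+1}(t)\|\le e^{-\Lambda(\tau_{k+1}-t)}\|F_{k+1}\|.
\]
By \eqref{lift}, $w=\varphi_{k+1}$ therefore satisfies \eqref{near} for all
$t\le\tau_{k+1}$. Split the integral $Q_{k+1}$ into three parts.
\begin{itemize}
\item On $(-\infty,\tau_k-\sigma)$, the integrand is at most
$\|\xw\varphi_k(t)\|+e^{-\theta L_k}$, by \eqref{past}.
\item The interval $[\tau_k-\sigma,b_{k+1})$ is covered by $[a_{k+1},b_{k+1})$
and the blocks before $J_j$, which are not heavy. By \eqref{block},
\eqref{light} and \eqref{sum}, it contributes at most $4e^{-L_k}$.
\item On $[b_{k+1},\tau_{k+1}]$, the integrand is at most
$e^{-\theta L_{k+1}}\le e^{-\theta L_k}$, by \eqref{window}.
\end{itemize}
Adding these proves \eqref{Q}.

{\it Step 4: conclusion.} If the construction never stopped, \eqref{ind} and
\eqref{next} would give a chain with $L_0=L<\kappa(\mu)$. This is impossible, so
it stops at some stage $k$. We have $L_i\ge4^iL$ and $\theta L\ge\beta$. Hence
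\eqref{Q0}, \eqref{Q} and \eqref{stop} give
\[
\int\|\xw\psi_k\|\,d\mu\le(\|\mu\|+4)
\Big(e^{-\theta L}+\sum_{i\ge0}e^{-4^i\theta L}\Big)
\le C(1+\|\mu\|)e^{-\theta L}.
\]
The coefficient of $e_1$ is never changed, since $\Lambda\ge\lambda_1$ at every
stage. Thus
\[
\ip{\psi_k(0)}{e_1}=e^{-\lambda_1\tau_0}\|\chi_Be_1\|
\ge e^{-\lambda_1(T+2)}\|\chi_Be_1\|>0 .
\]
Finally, $\psi_k$ is a finite sum of modes, so it is an adjoint state. Dividing
it by $\ip{\psi_k(0)}{e_1}$ proves \eqref{low}.

\medskip
{\it Part} (iii). The upper bound follows from (i) and Lemma 2.3, with
$\delta=0$ and $D=\omega\times[0,T]$. The factor $|\Omega|^{1/2}$ is absorbed
because $\kappa(\mu)\ge1$. If a control bounded by $N$ brings $e_1$ to zero,
pairing with $\varphi_T$ gives
$|\ip{\varphi(0)}{e_1}|\le N\int\|\xw\varphi\|d\mu$. Now (ii) gives the lower
bound.\pfend

We next compare the index with Lebesgue measure and with the effective length.

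\head{Lemma 2.5.}{\it Let $E\subset(0,T)$ be measurable with $|E|>0$, and let
$F\subset[0,T]$ be compact and nonempty.

{\rm(a)} $\kappa(E)\le8/\min(|E|,1)$.

{\rm(b)} $\ell(F)\le\operatorname{diam}F$, and $\kappa(\mu)\ge4/\ell(F)$ for
every finite measure $\mu$ carried by $F$.

{\rm(c)} If $\ell(F)>0$, there is a measure $\nu$, carried by an increasing
sequence in $F$, with $\|\nu\|\le1$ and $\kappa(\nu)\le16(1+T)/\ell(F)$.}

\head{Proof.}
(a) Let $p=\min(|E|,1)$. Choose $\inf E=a_0<b_0<a_1<\cdots$ so that $E$ meets
each of $[a_k,b_k]$ and $[b_k,a_{k+1}]$ in measure $2^{-k-2}p$. Put
$L_k=2^{k+3}/p$. Then $|E\cap I_k|=2/L_k\ge e^{-L_k}$ and
$(a_{k+1}-b_k)L_k^2\ge2L_k=L_{k+1}$.

(b) Write $g_k=t_k-t_{k-1}$ for the gaps of an increasing sequence in $F$. Since
$\sum_{k\ge1}k2^{-k}=2$, the inequality of arithmetic and geometric means gives
\[
4\prod g_k^{2^{-k}}=\prod(2^kg_k)^{2^{-k}}\le\sum g_k\le\operatorname{diam}F .
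\]
Given a chain for $\mu$, choose $t_k\in I_k\cap F$. Then
$g_k\ge L_k/L_{k-1}^2$, so
$\prod_{k\le N}g_k^{2^{-k}}\ge L_N^{2^{-N}}/L_0\ge1/L_0$ for every $N$. Hence
$\ell(F)\ge4/L_0$.

(c) Choose a sequence in $F$ with $\prod g_k^{2^{-k}}\ge\ell(F)/8$, and put
\[
L_k=(2+2T)^{2^k}\prod_{j>k}g_j^{-2^{k-j}},\qquad
\nu=\sum_{k\ge0}e^{-L_k}\delta_{t_k},
\]
where $\delta_{t_k}$ is the unit mass at $t_k$. Then $L_{k+1}=g_{k+1}L_k^2$.
Also $L_k\ge2^{2^k}$, because $g_j\le T$. So $\|\nu\|\le1$, and the intervals
$I_k=\{t_k\}$ form a chain with $L_0\le16(1+T)/\ell(F)$.\pfend

For compact $F\subset[0,T]$, let $N_{\rm imp}(F)$ be the infimum of the numbers
$N$ such that each $y_0$ admits countably many times $t_k\in F$ and impulses
$v_k\in L^2(\Omega)$ with
\[
G(T)y_0+\sum_kG(T-t_k)\xw v_k=0,\qquad\sum_k\|v_k\|\le N\|y_0\| .
\]

\head{Corollary 2.6.}{\it Assume {\bf(A)}. There are $c,C>0$, depending only on
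$\Omega$, $\omega$ and $T$, such that
\[
c\,e^{c/\ell(F)}\le N_{\rm imp}(F)\le e^{C/\ell(F)}
\]
for every compact $F\subset[0,T]$. In particular, $N_{\rm imp}(F)<\infty$ if and
only if $F$ contains an increasing sequence satisfying \eqref{brj}. The upper
bound holds without {\bf(A)}.}

\head{Proof.}
For the upper bound, apply Theorem 2.1(iii) to the measure of Lemma 2.5(c).
Conversely, suppose that impulses with $\sum\|v_k\|=N$ bring $e_1$ to zero. Then
$N>0$, and $\mu=N^{-1}\sum\|v_k\|\delta_{t_k}$ is a probability measure on $F$
such that $|\ip{\varphi(0)}{e_1}|\le N\int\|\xw\varphi\|d\mu$ for all adjoint
states. Apply Theorem 2.1(ii) and Lemma 2.5(b).\pfend

\head{Example 2.7.}
(a) Let $b>1$, and let $F$ consist of $1$ and the points $1-\exp(-b^k)$,
$k\ge0$. The $k$-th gap of any increasing sequence in $F$ is at most
$\exp(-b^{k-1})$, and the full sequence has gaps of this order. So $\ell(F)>0$
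exactly when $b<2$.

(b) Fix $0<s_0<\cdots<s_{N-1}<1$, and let $E_r=\bigcup_i[s_i,s_i+r]$ with $r$
small. Then $\kappa(E_r)$ is of order $r^{-2^{1-N}}$. Indeed, an increasing
sequence in $E_r$ has at most $N-1$ gaps larger than $r$, and none larger than
$1$. So $\ell(E_r)\le4r^{2^{1-N}}$, and Lemma 2.5(b) gives the lower bound. For
the upper bound, take the chain of Lemma 2.5(a) in the last interval, and number
it so that it starts with $L_{N-1}=8/r$. Precede it by $I_k=[s_k,s_k+r]$ and
$L_k=(L_{k+1}/g)^{1/2}$ for $k<N-1$, where $g\in(0,1)$ is a fixed lower bound
for the distances between the intervals. For small $r$ we have
$L_k\ge\log(1/r)$, so this is a chain, and $L_0\le8g^{-1}r^{-2^{1-N}}$.
\medskip

The last lemma of this section decides how regular a measure on a set of
effective length zero can be. A {\it modulus} is a continuous, concave,
nondecreasing function $h$ on $[0,\infty)$ that vanishes exactly at $0$. We say
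that $\mu$ {\it has modulus} $h$ if $\mu(I)\le h(|I|)$ for every bounded
interval $I$. Consider the condition
\begin{equation}\label{dini}
\int_0^{1/2}\frac{h(r)}{r\log(1/r)}\,dr<\infty .
\end{equation}
The substitution $r=\exp(-2^x)$ shows that it is equivalent to
$\sum_kh(\exp(-2^k))<\infty$.

\head{Lemma 2.8.}{\it Let $h$ be a modulus.

{\rm(a)} If \eqref{dini} holds, every measure with modulus $h$ vanishes on the
compact sets of effective length zero.

{\rm(b)} If \eqref{dini} fails, some compact set $F\subset(0,T]$ with
$\ell(F)=0$ carries a nonzero measure with modulus $h$.}

\head{Proof.}
(a) Let $F$ be compact with $\mu(F)>0$. Put $r_k=\exp(-2^{(k+k_0)/2})$, with
$k_0$ so large that $\sum_{k\ge1}h(r_k)<\mu(F)$. Define $t_0=\min F$ and
$t_k=\min(F\cap[t_{k-1}+r_k,\infty))$. The last set is never empty. Otherwise
the intervals $[t_{j-1},t_{j-1}+r_j)$, $1\le j\le k$, would cover $F$, against
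the choice of $k_0$. Since $t_k-t_{k-1}\ge r_k$, this sequence satisfies
\eqref{brj}.

(b) We begin with a covering estimate. Let $0<\rho<1$ and
$\operatorname{diam}F\le1$. Suppose that $F$ is covered by finitely many compact
intervals with disjoint interiors, and that the $k$-th from the left has length
at most $\rho^{2^k}$. Then
\begin{equation}\label{cover}
\ell(F)\le4\rho .
\end{equation}
To see this, assign each term of an increasing sequence in $F$ to the first
interval containing it. Let $k\ge1$ be the first index for which $t_{k-1}$ and
$t_k$ are assigned to the same interval. That interval has number at least $k$,
so $(t_k-t_{k-1})^{2^{-k}}\le\rho$. The other factors in \eqref{ell} are at
most $1$.

Now suppose that $\sum_kh(\exp(-2^k))=\infty$. By concavity this forces
$h(r)/r\to\infty$ as $r\to0$. We construct generations $q=0,1,\dots$ Each is a
finite family of compact intervals $J$ with disjoint interiors, carrying masses
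\begin{equation}\label{mass}
0<p(J)\le2^{-q-2}h(|J|).
\end{equation}
Generation $0$ is one interval $J\subset(0,T]$ with $0<|J|\le1$ and
$p(J)=h(|J|)/4$.

Given generation $q$, put $r_i=\exp(-2^{q+i})$ for $i\ge1$. Go through its
intervals from left to right, using the indices $i=1,2,\dots$ consecutively and
each only once. Split each mass $p(J)$ into finitely many positive parts $p_i$
with
\[
p_i\le2^{-q-3}h(r_i),\qquad p_i\le2^{-q-3}h(l_i),\qquad
\text{where }l_i=|J|\,p_i/p(J).
\]
This is possible because $\sum_ih(r_i)=\infty$, and because the second
inequality holds for all sufficiently small $p_i$. Cut $J$ into consecutive
cells of lengths $l_i$. In each cell choose an interval of length
$\min(r_i,l_i)$ and give it the mass $p_i$. These intervals form generation
$q+1$, and they satisfy \eqref{mass} with $q+1$ in place of $q$.

Let $F$ be the set of points that belong to an interval of every generation. By
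\eqref{cover}, $\ell(F)\le4\exp(-2^q)$ for all $q$. Thus $\ell(F)=0$.

Let $\mu_q$ spread each mass $p(J)$ of generation $q$ uniformly over $J$. By
concavity, a mass at most $a\,h(l)$ spread uniformly over an interval of length
$l$ gives any interval $I$ at most $a\,h(|I|)$. The measures $\mu_q$ and
$\mu_{q+1}$ give the same mass to each cell, and $I$ cuts at most two cells.
Therefore
\[
\mu_0(I)\le\tfrac14h(|I|),\qquad\mu_{q+1}(I)\le\mu_q(I)+2^{-q-2}h(|I|).
\]
So all $\mu_q$ have modulus $h$, and they have the same total mass. A weak limit
of a subsequence is a nonzero measure carried by $F$. It satisfies the required
bound on open intervals, and then on all intervals since $h$ is
continuous.\pfend

\section{The bang-bang principle and its sharpness}

We say that a control $u$ {\it leaves a margin} $\e>0$ on a Borel set of times
$E$ in either of the following cases. They correspond to the weak and the strong
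form of the bang-bang principle.
\begin{itemize}
\item[(M1)] $\operatorname{dist}(u(t),\partial U)\ge\e$ for $t\in E$. In this
case we put $D=\omega\times E$ and $m=|\omega|$.
\item[(M2)] $U$ is the box $\{v:|v|\le M\text{ a.e.}\}$, and $|u|\le M-\e$ on a
Borel set $D\subset\omega\times E$ with $|D_t|\ge m>0$ for $t\in E$.
\end{itemize}
In both cases, with $c_\Omega=\min(1,|\Omega|^{-1/2})$,
\begin{equation}\label{room}
u(t)+v\in U\quad\text{whenever }t\in E\text{ and }|v|\le c_\Omega\,\e\,\chi_{D_t}.
\end{equation}

\head{Theorem 3.1.}{\it Let $U$ be closed and bounded, $R=\sup_{v\in U}\|v\|$,
and let $S$ be nonempty. Suppose that $u\in\uad$, that $y(T;u,y_0)\in S$, and
that $u$ leaves a margin $\e$ on a set $E\subset(0,T)$ with $|E|>0$. There is
$C=C(\Omega,m)$ such that $T^*\le T-\delta$ for every $\delta$ with
\begin{equation}\label{delta}
0<\delta\le e^{-3\kappa(E)},\qquad
\|y(\delta;u,y_0)-y_0\|\le\e\,e^{-C\kappa(E)} .
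\end{equation}
In particular, if $y_0\in D(\Delta)$, then
\begin{equation}\label{loss}
T-T^*\ge\frac{\e}{R+\|\Delta y_0\|}\,e^{-C\kappa(E)} .
\end{equation}}

\noindent{\bf Proof.}
Write $\kappa=\kappa(E)$, which is finite by Lemma 2.5(a). Take a chain for $E$
with $L_0\le2\kappa$. Since $\kappa\ge1$, we have $\delta\le e^{-L_0}/2$. Hence
$E'=E\cap(\delta,T)$ meets $I_0$ in measure at least
$e^{-L_0}/2\ge e^{-2L_0}$. In particular $\delta<\min(b_0,T)$, so the later
intervals lose no mass. Replacing $L_0$ by $2L_0$ gives a chain for $E'$, and
$\kappa(E')\le4\kappa$.

Put $z=y_0-y(\delta;u,y_0)$. Apply Theorem 2.1(i) and Lemma 2.3 to
$\chi_{E'}dt$ and $D'=D\cap(\omega\times E')$. We get a function $v$ with
\[
|v|\le e^{C'\kappa}\|z\|\chi_{D'},\qquad
G(T-\delta)z+\int_\delta^TG(T-t)\xw v(t)\,dt=0,
\]
where $C'=C'(\Omega,m)$. If $C$ is large enough, \eqref{delta} and \eqref{room}
show that $u+v$ takes its values in $U$. Moreover,
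\[
G(T-\delta)y_0+\int_\delta^TG(T-t)\xw\big(u(t)+v(t)\big)\,dt=y(T;u,y_0)\in S .
\]
So the control $t\mapsto(u+v)(t+\delta)$ brings $y_0$ to $S$ at time $T-\delta$.

If $y_0\in D(\Delta)$, then
$\|y(\delta;u,y_0)-y_0\|\le\delta(R+\|\Delta y_0\|)$. Also $\e\le R$ in case
(M1), and $\e\le M=R|\Omega|^{-1/2}$ in case (M2). After enlarging $C$, the
right side of \eqref{loss} is therefore an admissible $\delta$ in
\eqref{delta}.\pfend

For any $y_0\in L^2(\Omega)$, condition \eqref{delta} holds for all small
$\delta>0$. So an optimal control leaves no margin on a set of positive measure.
This recovers the principle of \cite{W}, and its pointwise form in \cite{AEWZ}.
The next theorem shows that $\kappa(E)$ is the correct exponent for every $E$.

\head{Theorem 3.2.}{\it Assume {\bf(A)}, and let $U=B(0,R)$ and $y_0=e_1$. For
every measurable $E\subset(0,T)$ with $|E|>0$ there is $u\in\uad$, vanishing on
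$E$, such that the target $S=\{y(T;u,y_0)\}$ gives
\[
T-T^*\le CR(1+T)e^{\lambda_1T}e^{-\theta\kappa(E)} .
\]
Here $C,\theta>0$ depend only on $\Omega$ and $\omega$.}

\head{Proof.}
By Theorem 2.1(ii) and a change of sign, there is an adjoint state with
\[
\ip{\varphi(t)}{e_1}=-e^{\lambda_1t},\qquad
\int_E\|\xw\varphi\|\,dt\le2C(1+T)e^{\lambda_1T}e^{-\theta\kappa(E)} .
\]
Put $u(t)=R\,\xw\varphi(t)/\|\xw\varphi(t)\|$ if $t\in(0,T)\setminus E$ and
$\xw\varphi(t)\ne0$. Put $u(t)=0$ otherwise. The state $y_1=y(T;u,y_0)$
satisfies
\[
\ip{y_1}{\varphi(T)}=-1+R\int_{(0,T)\setminus E}\|\xw\varphi\|\,dt .
\]
Suppose that $y_1=y(T-\delta;v,y_0)$ with $v\in\uad$ and $0\le\delta\le T$. Then
\[
\ip{y_1}{\varphi(T)}=\ip{e_1}{\varphi(\delta)}
+\int_\delta^T\ip{\xw v(t-\delta)}{\varphi(t)}dt
\le-e^{\lambda_1\delta}+R\int_0^T\|\xw\varphi\|\,dt .
\]
Comparing the two formulas gives
$\lambda_1\delta\le e^{\lambda_1\delta}-1\le R\int_E\|\xw\varphi\|dt$.\pfend

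In terms of Lebesgue measure alone, Theorem 3.1 says that nearly optimal
controls are nearly bang-bang and, for convex targets and balls, nearly unique.
The estimates do not depend on the target.

\head{Corollary 3.3.}{\it Let $y_0\in D(\Delta)$, $R=\sup_{v\in U}\|v\|>0$ and
$T>T^*$. Put $\eta=(R+\|\Delta y_0\|)(T-T^*)$, and let $\e>\eta$. Let $E$ be one
of the following sets.

{\rm(a)} $\{t\in(0,T):\operatorname{dist}(u(t),\partial U)\ge\e\}$, where
$u\in\uad$ brings $y_0$ to $S$ at time $T$.

{\rm(b)} $\{t\in(0,T):\|u(t)-v(t)\|^2\ge8R\e\}$, where $U=B(0,R)$, $S$ is
convex, and $u,v\in\uad$ both bring $y_0$ to $S$ at time $T$.

Then $\min(|E|,1)\le C/\log(\e/\eta)$, with $C=C(\Omega,|\omega|)$.}

\head{Proof.}
We may assume $|E|>0$. In case (a), \eqref{loss} gives
$C\kappa(E)\ge\log(\e/\eta)$, and Lemma 2.5(a) applies. In case (b), the control
$w=(u+v)/2$ also brings $y_0$ to $S$ at time $T$. On $E$ the parallelogram law
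gives $\|w(t)\|^2\le R^2-2R\e$, so $\|w(t)\|\le R-\e$. Apply (a) to $w$.\pfend

Under {\bf(A)}, the logarithmic rate in (a) cannot be improved uniformly in the
target. Indeed, take $E$ to be an interval in Theorem 3.2, so that
$\kappa(E)\ge4/|E|$ by Lemma 2.5(b).

We now turn to the problem ${\bf(P_\mu)}$. We say that $\mu$ {\it has the
bang-bang property} if, for all $y_0$, all nonempty $S$ and all nonempty closed
bounded $U$, every optimal control satisfies $u^*(t)\in\partial U$ for
$\mu$-almost all $t\in(\delta^*,T]$.

\head{Theorem 3.4.}{\it Let $\mu$ be a finite Borel measure on $(0,T]$, and
consider the condition
\begin{equation}\label{diffuse}
\mu(F)=0\quad\text{for every compact }F\subset(0,T]\text{ with }\ell(F)=0 .
\end{equation}

{\rm(i)} If \eqref{diffuse} holds, then $\mu$ has the bang-bang property. If in
addition $U=\{v:|v|\le M\text{ a.e.}\}$, every optimal control satisfies
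$|u^*|=M$ almost everywhere in $\omega\times(\delta^*,T]$ with respect to
$dx\,d\mu$.

{\rm(ii)} Assume {\bf(A)}. A nonzero measure carried by a compact set of
effective length zero does not have the bang-bang property.

Consequently, under {\bf(A)}, condition \eqref{diffuse} holds if and only if
every restriction of $\mu$ to a Borel set has the bang-bang property.}

\head{Proof.}
(i) Suppose that one of the conclusions fails for an optimal control $u^*$. Then
$u^*$ leaves a margin $\e>0$ on a Borel set $E\subset(\delta^*,T]$ with
$\mu(E)>0$. For the box this follows from Fubini's theorem. Shrinking $E$ and
$D$, we may assume $E\subset(\delta_1,T]$ for some $\delta_1>\delta^*$. We claim
that there is $N$ such that all adjoint states satisfy
\begin{equation}\label{obsE}
\|\varphi(\delta_1)\|\le N\int_E\|\varphi(t)\|_{L^1(D_t)}\,d\mu(t).
\end{equation}
If not, there are adjoint states with $\|\varphi_j(\delta_1)\|=1$ for which the
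integrals tend to zero. We pass to a subsequence and use Egorov's theorem and
the inner regularity of $\mu$. This gives a compact $F\subset E$ with $\mu(F)>0$
on which $\|\varphi_j(t)\|_{L^1(D_t)}\to0$ uniformly. By \eqref{diffuse},
$\ell(F)>0$. By Lemma 2.5(c), $F$ carries a finite measure $\nu$ with
$\kappa(\nu)<\infty$. Theorem 2.1(i), applied to $\nu$, gives
$\|\varphi_j(\delta_1)\|\to0$. This contradiction proves \eqref{obsE}.

Let $\delta^*<\delta\le\delta_1$. Then \eqref{obsE} also holds with
$\varphi(\delta)$ on the left and the same $N$. Put
\[
z_\delta=y_0-G(\delta-\delta^*)y_0
-\int_{(\delta^*,\delta]}G(\delta-t)\xw u^*(t)\,d\mu(t).
\]
As $\delta\downarrow\delta^*$ we have $\mu((\delta^*,\delta])\to0$, so
$z_\delta\to0$. Fix $\delta$ with $N\|z_\delta\|\le c_\Omega\e$. Lemma 2.3 gives
$v$ with $|v|\le c_\Omega\e\chi_D$ that brings $z_\delta$ at time $\delta$ to
zero at time $T$. By \eqref{room}, $u^*+v$ takes its values in $U$. Started from
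$y_0$ at time $\delta$, it produces the same final state as $u^*$ started at
time $\delta^*$. This contradicts the definition of $\delta^*$.

(ii) Let $\mu\ne0$ be carried by a compact set $F$ with $\ell(F)=0$. Take
$y_0=e_1$, $U=B(0,1)$ and $S=\{e^{-\lambda_1T}e_1\}$. The zero control reaches
$S$ with $\delta=0$. Suppose that some control $u$ reaches $S$ with a starting
time $\delta$. Pairing with an adjoint state such that
$\ip{\varphi(0)}{e_1}=1$, we get
\[
e^{\lambda_1\delta}-1=-\int_{(\delta,T]}\ip{\xw u}{\varphi}\,d\mu
\le\int\|\xw\varphi\|\,d\mu .
\]
By Lemma 2.5(b), $\kappa(\mu)=\infty$. By Theorem 2.1(ii), the right side can be
made arbitrarily small, so $\delta=0$. Thus $\delta^*=0$ and the zero control is
optimal. It never lies on $\partial U$.

The last assertion follows, since \eqref{diffuse} passes to restrictions of
$\mu$.\pfend

Together with Lemma 2.8, this gives an exact threshold.

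\head{Theorem 3.5.}{\it Let $h$ be a modulus. If \eqref{dini} holds, every
measure on $(0,T]$ with modulus $h$ has the bang-bang property. If \eqref{dini}
fails and {\bf(A)} holds, some measure on $(0,T]$ with modulus $h$ does not have
it.}
\medskip

Wang's theorem corresponds to $d\mu=dt$, which has the modulus $h(r)=r$. The
moduli $h(r)=Cr^\alpha$ with $0<\alpha<1$ cover, for example, the Cantor
measure. If $h(r)=(\log\log\frac1r)^{-\alpha}$ near $0$, with $\alpha>0$, then
\eqref{dini} holds exactly when $\alpha>1$.

Finally, the uniqueness theorem of \cite{W} extends to the same measures, by the
same midpoint argument.

\head{Corollary 3.6.}{\it Suppose that $\mu$ satisfies \eqref{diffuse}, that $S$
is convex and that $U$ is a closed ball. Then any two optimal controls for
${\bf(P_\mu)}$ agree $\mu$-almost everywhere on $(\delta^*,T]$.}

\head{Proof.}
Their midpoint is also optimal. By Theorem 3.4(i) it lies on $\partial U$ for
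$\mu$-almost all $t>\delta^*$. The midpoint of two distinct points of a ball in
$L^2(\Omega)$ is an interior point, so the two controls agree at these
times.\pfend

\end{document}
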